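# A Short Proof of Global Convergence for the Off-policy Neural GTD Algorithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Wai, Yang, Wang and Hong (2020) showed that gradient temporal difference (GTD) learning with a pair of wide two-layer ReLU networks approximately minimizes the regularized mean squared Bellman error (MSBE) from off-policy data. We give a short, self-contained proof of this theorem. The initialization enters only through two scalars, and the excess MSBE is bounded linearly by quantities that the iteration already controls. The proof also gives better rates. After $n$ iterations, the optimization error is $\mathcal O(n^{-1})$ with population gradients and $\tilde{\mathcal O}(n^{-1/2})$ with samples, in place of $\mathcal O(n^{-1/2})$ and $\tilde{\mathcal O}(n^{-1/4})$. The error due to the width $m$ falls from $\mathcal O(m^{-1/8})$ to $\mathcal O(m^{-1/6})$, even without the original anti-concentration assumption.

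## 1 Introduction

Off-policy evaluation asks for the value function of one policy when the data come from another. GTD methods [Sutton et al., 2009] address it by learning a second function, which tracks the Bellman error of the first. When both functions are neural networks (NNs), the method is gradient descent-ascent on an objective that is neither convex nor concave.

The main result of Wai et al. [2020], their Corollary 3.1, is that this method nevertheless approaches the global minimum of the regularized MSBE when the networks are wide. We refer to their paper as [WYWH]. Its analysis occupies four appendices and imports NN estimates from Cai et al. [2019], Allen-Zhu et al. [2019] and Gao et al. [2019].

We keep the linearized saddle point of [WYWH] as a reference point, but use none of their lemmas and no outside result on NNs. The simplifications are as follows.

- **One linearization estimate.** We fix the initialization and bound every linearization error by the size of the network and the mass of the states on which a ReLU switches. The same lemma covers values and gradients, all three sampling models, and bounds in expectation or with high probability. No mixed moments over the initialization have to be computed.
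- **One square instead of a perturbation analysis.** We retain a nonnegative first-order term that [WYWH] discards. Completing a square then bounds the excess MSBE. This replaces their Appendix C and avoids a square-root loss in the rates.
- **Markov noise only for an affine map.** We linearize each sampled update before treating the dependence between samples. Approximate smoothness of ReLU gradients is therefore not needed.

Section 4 contains all proofs. Beyond elementary convexity and probability, it uses only Hoeffding's inequality and the Rademacher contraction inequality.

**Related Works** The closest work after [WYWH] is Liao et al. [2020]. They use regret bounds for a similar neural min-max problem and obtain the rate $n^{-1/2}+m^{-1/4}$ for two-layer networks. That result concerns the average of all visited networks, with i.i.d. data and anti-concentration. Here the output is a single iterate. Duality-gap arguments of this kind go back to Nemirovski et al. [2009], and were applied to linear GTD by Liu et al. [2015] and Wang et al. [2017].

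Our individual devices also have precedents. Counting switched ReLUs is standard in the study of wide networks [Allen-Zhu et al., 2019, Cai et al., 2019]. Golowich et al. [2018] use contraction inside an exponential moment. Telescoping a bilinear term is familiar from primal-dual methods [Chambolle and Pock, 2016, Nan et al., 2025]. Like [WYWH], we treat Markov noise with the Poisson equation [Benveniste et al., 1990, Karimi et al., 2019].

## 2 Markov Decision Process

Let $(\mathsf S,\mathsf A,\mathrm P^a,\mathrm R,\gamma)$ be a Markov decision process with $\gamma\in(0,1)$ and $|\mathrm R|\le\bar r$. The target policy $\pi$ has state kernel $\mathrm P^\pi$ and mean reward $\mathrm r(s)=\mathbb E_{a\sim\pi(\cdot|s)}\mathrm R(s,a)$. Its value function solves
$$Tu=\mathrm r,\qquad T:=I-\gamma\mathrm P^\pi .$$

### 2.1 Off-policy Evaluation with Two Networks

The data come from a behavior policy $\Pi$ with stationary distribution $\mu$. As in the main result of [WYWH], the importance ratio $\rho=\pi(a|s)/\Pi(a|s)$ is at most $\bar\rho$. Let $\mathsf Q$ be the law of a transition $\zeta=(s,a,s')$ with $s\sim\mu$, $a\sim\Pi(\cdot|s)$ and $s'\sim\mathrm P^a(s,\cdot)$.

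Under $\mathsf Q$, both $s$ and $s'$ have law $\mu$, and $\mathrm P^\pi u(s)=\mathbb E[\rho\,u(s')\,|\,s]$. Jensen's inequality gives $\mathbb E_\mu|\mathrm P^\pi u|^p\le\bar\rho\,\mathbb E_\mu|u|^p$ for $p=1,2$. Thus $T$ is bounded on $L^1(\mu)$ and $L^2(\mu)$, as well as in the supremum norm. We write $\langle\cdot,\cdot\rangle_\mu$ and $\|\cdot\|_\mu$ for the $L^2(\mu)$ structure. Unmarked norms are Euclidean.

Each state is represented by a unit vector $x_s\in\mathbb R^d$. For $\theta=(\theta^{(1)},\dots,\theta^{(m)})\in\mathbb R^{md}$, set
$$f_\theta(s)=\frac1{\sqrt m}\sum_{r=1}^m b_r\,\mathrm{ReLU}(\langle\theta^{(r)},x_s\rangle),\qquad [\nabla f_\theta(s)]^{(r)}=\frac{b_r}{\sqrt m}\mathbb 1\{\langle\theta^{(r)},x_s\rangle>0\}\,x_s .$$

**H1.** *The variables $b_r\sim\mathcal U\{-1,1\}$ and $\theta_0^{(r)}\sim\mathcal N(0,I_d/d)$ are independent of each other and of the data.*

Denote this initialization by $\Xi_0$. Let $S_B=\{\theta:\|\theta-\theta_0\|\le B\}$ and $Z=S_B\times S_B$. We write bounds for $B\ge1$, as [WYWH] does when absorbing lower powers of $B$. For a smaller radius, everything below holds with $B$ replaced by $1$ in the bounds.

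Fix a regularization parameter $\upsilon>0$ and put $\lambda=1\wedge\upsilon$. For functions $u,v$ on $\mathsf S$, define
$$\mathcal J(u)=\tfrac12\|Tu-\mathrm r\|_\mu^2+\tfrac\upsilon2\|u\|_\mu^2,\qquad L(u,v)=\langle v,Tu-\mathrm r\rangle_\mu-\tfrac12\|v\|_\mu^2+\tfrac\upsilon2\|u\|_\mu^2 .$$
Completing the square gives
$$\mathcal J(u)=L(u,v)+\tfrac12\|Tu-\mathrm r-v\|_\mu^2. \tag{1}$$
The regularized MSBE is $J(\theta)=\mathcal J(f_\theta)$. Let $\theta^\star$ minimize it over $S_B$.

**Neural GTD Algorithm.** For $z=(\theta,w)$, let
$$g(z,\zeta)=\begin{pmatrix}\rho f_w(s)\big[\nabla f_\theta(s)-\gamma\nabla f_\theta(s')\big]+\upsilon f_\theta(s)\nabla f_\theta(s)\\[3pt] \big[f_w(s)-\rho\big(f_\theta(s)-\gamma f_\theta(s')-\mathrm R(s,a)\big)\big]\nabla f_w(s)\end{pmatrix}, \tag{2}$$
and let $\Phi(z)=\mathbb E_{\mathsf Q}\,g(z,\zeta)$. Starting from $z_0=(\theta_0,\theta_0)$, the algorithm of [WYWH] is
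$$z_{k+1}=\mathcal P_Z(z_k-\beta_kg_k),$$
where $\mathcal P_Z$ is the Euclidean projection. The *population* version takes $g_k=\Phi(z_k)$. The *stochastic* version takes $g_k=g(z_k,\zeta_k)$, where the $\zeta_k$ are either i.i.d. with law $\mathsf Q$ or consecutive transitions of one trajectory. The output is $z_{I_n}$, for an independent index with $\mathbb P(I_n=k)\propto\beta_k$, $0\le k\le n$.

## 3 Reaching a Global Minimizer of the MSBE

Let $\ell=\nabla f_{\theta_0}$, and let $\hat f_\theta=\langle\ell,\theta\rangle$ be the linearized network. Pointwise, $\|\ell\|\le1$ and $\|T\ell\|\le1+\gamma$. Define $\hat g$ by replacing $f$ with $\hat f$ and $\nabla f$ with $\ell$ in (2). Its mean is
$$\hat\Phi(z)=\mathbb E_{\mathsf Q}\,\hat g(z,\zeta)=\Big(\mathbb E_\mu\big[\hat f_w\,T\ell+\upsilon\hat f_\theta\,\ell\big],\ \mathbb E_\mu\big[(\hat f_w-T\hat f_\theta+\mathrm r)\,\ell\big]\Big). \tag{3}$$
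This equals $(\nabla_\theta,-\nabla_w)L(\hat f_\theta,\hat f_w)$.

The function $L(\hat f_\theta,\hat f_w)$ is convex-concave on the compact convex set $Z$, so it has a saddle point. Fix one, $\hat z=(\hat\theta,\hat w)$, measurably in $\Xi_0$. For $z\in Z$, write
$$\hat u=\hat f_{\hat\theta},\qquad \hat v=\hat f_{\hat w},\qquad \tilde u=\hat f_\theta-\hat u,\qquad \tilde v=\hat f_w-\hat v .$$
We measure progress by
$$D(z)=\|\tilde u\|_\mu^2+\|\tilde v\|_\mu^2,\qquad q(z)=\langle\hat\Phi(\hat z),z-\hat z\rangle .$$
Here $D$ is the distance $d_{\hat f}$ of [WYWH], and $q$ is the term we retain. By first-order optimality of $\hat z$, the $\theta$-part and the $w$-part of $q$ are both nonnegative. In (3) the coupling terms cancel, so
$$\langle\hat\Phi(z)-\hat\Phi(\hat z),z-\hat z\rangle=\upsilon\|\tilde u\|_\mu^2+\|\tilde v\|_\mu^2\ge\lambda D(z). \tag{4}$$

Let $A_r(\theta)$ be the set of states at which $\mathbb 1\{\langle\theta^{(r)},x_s\rangle>0\}\ne\mathbb 1\{\langle\theta_0^{(r)},x_s\rangle>0\}$. For a probability measure $\nu$ on $\mathsf S$, the two scalars that summarize the initialization are
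$$M=B+\sup_s|f_{\theta_0}(s)|,\qquad \eta(\nu)=\sup_{\theta\in S_B}\Big(\frac1m\sum_{r=1}^m\nu(A_r(\theta))^2\Big)^{1/2}\le1 .$$
Put $\eta=\eta(\mu)$. For Markov samples we also use $\bar\eta=(\mathbb E_{s\sim\mu}\,\eta(\delta_s)^2)^{1/2}$, where $\delta_s$ is a point mass. Since $\mu(A)^2\le\mu(A)$, we have $\eta\le\bar\eta$.

Throughout, $\mathbb E_0$ is expectation given $\Xi_0$, and unmarked sums over $k$ run from $0$ to $n\ge1$. The constant $C$ may change from line to line. It depends only on upper bounds for $\upsilon,\bar r,\bar\rho$, and on the constants $c_0,K,\xi$ below when the corresponding hypotheses are in force.

### 3.1 Convergence to the Linearized Saddle Point

The next assumption from [WYWH] is optional here. It only improves the dependence on the width.

**H2.** *For some $c_0$, all $\tau>0$ and almost every $y\sim\mathcal N(0,I_d/d)$, we have $\mu\{s:|\langle y,x_s\rangle|\le\tau\}\le c_0\tau/\|y\|$.*

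**Population and I.i.d. Updates.** We treat these together, with $\sigma=0$ in the population case.

**H3.** *Given $\Xi_0$ and the past samples, each of the two blocks of $g_k-\Phi(z_k)$ has mean zero and second moment at most $\sigma^2$.*

We use the larger of the two step size thresholds in [WYWH],
$$\bar\beta=\frac{\lambda}{8\big((1\vee\upsilon)^2+(1+\gamma)^2\big)}\le\frac1{16}.$$

**Theorem 3.1.** *Consider population updates, or i.i.d. updates satisfying H3, with $\bar\beta\ge\beta_0\ge\beta_1\ge\dots>0$. Set*
$$\mathcal E_n=M^2\eta+\frac{\|z_0-\hat z\|^2+\sigma^2\sum\beta_k^2}{\sum\beta_k}.$$
*Then*
$$\lambda\,\mathbb E_0D(z_{I_n})\le C\mathcal E_n,\qquad \mathbb E_0\,q(z_{I_n})\le C\Big(\mathcal E_n+\frac{M\|z_0-\hat z\|}{\sum\beta_k}\Big).$$

**Markov Samples.** As in [WYWH, Appendix D], suppose that for some $K$ and $\varrho\in[0,1)$,
$$\sup_\zeta\big\|\mathbb P(\zeta_j\in\cdot\mid\zeta_0=\zeta)-\mathsf Q\big\|_{\rm TV}\le K\varrho^j\qquad(j\ge0). \tag{5}$$

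**Theorem 3.2.** *Assume (5), $0<\beta_k\le1$ and $|\beta_k-\beta_{k+1}|\le\xi\beta_k^2$. Then*
$$\mathbb E_0\big[q(z_{I_n})+\lambda D(z_{I_n})\big]\le C\Big(BM\bar\eta+\frac{M^2}{1-\varrho}\cdot\frac{1+\sum\beta_k^2}{\sum\beta_k}\Big).$$

### 3.2 From the Saddle Point to the MSBE

The last assumption of [WYWH] says that the dual network can approximate the Bellman error.

**H4.** *For each $\theta\in S_B$ there is $w\in S_B$ with $\mathbb E\|Tf_\theta-\mathrm r-f_w\|_\mu^2\le\mathsf c_{\sf nn}$.*

Since $S_B$ is random, $\theta$ and $w$ here are functions of $\Xi_0$. Like [WYWH], we apply H4 only at $\hat\theta$. It gives $\mathbb E\alpha\le\mathsf c_{\sf nn}$, where
$$\alpha=\min_{w\in S_B}\|Tf_{\hat\theta}-\mathrm r-f_w\|_\mu^2 .$$

**Theorem 3.3.** *For every initialization and every $z=(\theta,w)\in Z$,*
$$J(\theta)-J(\theta^\star)\le q(z)+CD(z)+\alpha+CBM\eta .$$

Averaging over $\Xi_0$ gives the main result.

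**Corollary 3.1 (Global convergence).** *Assume H1 and H4, and let $0<\beta\le\bar\beta$. Put $R_0^2=\mathbb E\|z_0-\hat z\|^2\le2B^2$ and $\varepsilon=(dB^2/m)^{1/6}$.*

*(a) For population updates with $\beta_k=\beta$,*
$$\min_{0\le k\le n}\mathbb E\big[J(\theta_k)-J(\theta^\star)\big]\le\mathsf c_{\sf nn}+\frac C\lambda\Big(B^2\varepsilon+\frac{BR_0}{\beta n}\Big).$$

*(b) For i.i.d. samples satisfying H3, with $\beta_k=\beta/\sqrt{k+1}$,*
$$\mathbb E\big[J(\theta_{I_n})-J(\theta^\star)\big]\le\mathsf c_{\sf nn}+\frac C\lambda\Big(B^2\varepsilon+\frac{BR_0+\beta^2\sigma^2\log(n+1)}{\beta\sqrt n}\Big).$$

*(c) For Markov samples satisfying (5), with the steps of (b), for which $\xi=1/\beta$,*
$$\mathbb E\big[J(\theta_{I_n})-J(\theta^\star)\big]\le\mathsf c_{\sf nn}+\frac C\lambda\Big(B^2\varepsilon+\frac{B^2\log(n+1)}{(1-\varrho)\beta\sqrt n}\Big).$$

*Under H2, parts (a) and (b) also hold with $\varepsilon=(1\wedge B^2/m)^{d/(2d+4)}$.*

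**Discussion of Corollary 3.1.** Under these hypotheses together with H2, [WYWH, Corollary 3.1] bounds the left sides of (a) and (b) by
$$\mathcal O\big(n^{-1}+(B+B^{3/2}m^{-1/4})n^{-1/2}\big)\quad\text{and}\quad\tilde{\mathcal O}\big(\sigma^2n^{-1/2}+(B+B^{3/2}m^{-1/4})\sigma n^{-1/4}\big),$$
each plus $\mathcal O(B^3m^{-1/4}+B^{5/2}m^{-1/8}+\mathsf c_{\sf nn})$. That notation suppresses $\lambda$, $\beta$ and the initial distance $R_0$, which the second bound merges with $\sigma$.

With the same conventions, our terms in $n$ are no larger. Under H2, for every $d\ge1$, we also have $B^2\varepsilon\le B^{7/3}m^{-1/6}\le B^{5/2}m^{-1/8}$. Corollary 3.1 therefore contains the original result, with no added hypothesis. Remarks 1 and 2 compare the intermediate theorems.

## 4 Proofs

**The Initialization.** The first lemma is the only place where H1 and H2 are analyzed.

**Lemma 4.1.** *Assume H1, and put $t=(dB^2/m)^{1/3}$.*

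1. *$\mathbb E\,e^{(M-B)^2/16}\le\sqrt2$. In particular, $\mathbb EM^4\le CB^4$.*
2. *$\mathbb E\bar\eta^2\le2t$, and $\mathbb P(\bar\eta^2>3t)\le e^{-2m^{1/3}}$.*
3. *Under H2, $\mathbb E\eta^2\le(1+ec_0^2)(B^2/m)^{d/(d+2)}$.*

*Proof.* (1) The contraction inequality [Ledoux and Talagrand, 1991, Theorem 4.12] states that
$$\mathbb E\,\Psi\Big(\tfrac12\sup_{a\in U}\Big|\sum_rb_r\varphi(a_r)\Big|\Big)\le\mathbb E\,\Psi\Big(\sup_{a\in U}\Big|\sum_rb_ra_r\Big|\Big)$$
for independent uniform signs $b_r$, bounded $U\subset\mathbb R^m$, $1$-Lipschitz $\varphi$ with $\varphi(0)=0$, and convex increasing $\Psi:\mathbb R_+\to\mathbb R_+$.

Apply it given $\theta_0$, with $a_r=\langle\theta_0^{(r)},x_s\rangle/\sqrt m$, $\varphi=\mathrm{ReLU}$ and $\Psi(x)=e^{x^2/4}$. The supremum on the right is at most $\|y\|$, where $y=m^{-1/2}\sum_rb_r\theta_0^{(r)}\sim\mathcal N(0,I_d/d)$. Finally, $\mathbb Ee^{\|y\|^2/4}=(1-\frac1{2d})^{-d/2}\le\sqrt2$.

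(2) For $\theta\in S_B$ put $t_r=\|\theta^{(r)}-\theta_0^{(r)}\|$, so that $\sum_rt_r^2\le B^2$. When a ReLU switches, zero lies between its two inputs. Hence
$$|\langle\theta^{(r)},x_s\rangle|+|\langle\theta_0^{(r)},x_s\rangle|\le t_r\qquad\text{for }s\in A_r(\theta). \tag{6}$$
For any $\tau>0$, at most $B^2/\tau^2$ indices have $t_r>\tau$. Consequently
$$\bar\eta^2\le\frac1m\sum_r\mu\{s:|\langle\theta_0^{(r)},x_s\rangle|\le\tau\}+\frac{B^2}{m\tau^2}.$$
The summands are independent and lie in $[0,1]$. Each has mean at most $\tau\sqrt d$, because $\langle\theta_0^{(r)},x_s\rangle\sim\mathcal N(0,1/d)$.

Taking $\tau=t/\sqrt d$ makes the last term equal to $t$, which gives the bound on the mean. By Hoeffding's inequality, the average exceeds its mean by $t$ with probability at most $e^{-2mt^2}\le e^{-2m^{1/3}}$.

(3) By (6) and H2, $\mu(A_r(\theta))^2\le\mathbb 1\{\|\theta_0^{(r)}\|\le\tau\}+c_0^2t_r^2/\tau^2$. For $y\sim\mathcal N(0,I_d/d)$, Markov's inequality gives
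$$\mathbb P(\|y\|\le\tau)\le e^{d/2}\,\mathbb Ee^{-d\|y\|^2/(2\tau^2)}=e^{d/2}(1+\tau^{-2})^{-d/2}\le(e\tau^2)^{d/2}.$$
Thus $\mathbb E\eta^2\le(e\tau^2)^{d/2}+c_0^2B^2/(m\tau^2)$. Choose $e\tau^2=(B^2/m)^{2/(d+2)}$. ∎

**Linearization.** From here until the proof of Corollary 3.1, $\Xi_0$ is fixed.

**Lemma 4.2.** *For $z=(\theta,w)\in Z$, we have $|f_\theta|,|\hat f_\theta|\le M$ and $\|g\|,\|\hat g\|\le CM$ everywhere. If $\zeta$ has any law with $s\sim\nu$ and $s'\sim\nu'$, then*
$$\mathbb E_\nu|f_\theta-\hat f_\theta|\le B\eta(\nu),\qquad\big\|\mathbb E_\zeta[g(z,\zeta)-\hat g(z,\zeta)]\big\|\le CM\big(\eta(\nu)+\eta(\nu')\big). \tag{7}$$

*Proof.* Both $f_\theta(s)$ and $\hat f_\theta(s)$ are $1$-Lipschitz in $\theta$, and they agree at $\theta_0$. This gives the uniform bounds. Their $r$-th summands differ only on $A_r(\theta)$, and there by at most $t_r/\sqrt m$, by (6). So Cauchy–Schwarz gives
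$$\mathbb E_\nu|f_\theta-\hat f_\theta|\le\frac1{\sqrt m}\sum_rt_r\,\nu(A_r(\theta))\le B\eta(\nu).$$

Each block of (2) is a sum of at most four terms $p\,\nabla f$. Here $p$ is a bounded multiple of a network value or of the reward, and $\nabla f$ is evaluated at $\theta$ or $w$ and at $s$ or $s'$. The corresponding term of $g-\hat g$ is
$$(p-\hat p)\,\ell+p\,(\nabla f-\ell).$$
The mean of the first part has norm at most $CB(\eta(\nu)+\eta(\nu'))$, by the bound just proved. For the second, suppose that $\nabla f=\nabla f_\theta(s)$; the other cases are the same. The $r$-th block of its mean has norm at most $CM\,\nu(A_r(\theta))/\sqrt m$. The whole mean therefore has norm at most $CM\eta(\nu)$. ∎

**The Iteration.** Write $\Delta_k=z_k-\hat z$, so that $\|\Delta_k\|\le3B$. A subscript $k$ on a function of $z$ denotes its value at $z_k$.

*Proof of Theorem 3.1.* Let $V(z)=\langle\tilde v,T\tilde u\rangle_\mu$. This is a quadratic form in $z-\hat z$, of absolute value at most $2\|\theta-\hat\theta\|\|w-\hat w\|$. Hence, for every vector $\chi$,
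$$|V(z)|\le\|z-\hat z\|^2,\qquad\langle\nabla V(z),\chi\rangle\le V(z+\chi)-V(z)+\|\chi\|^2. \tag{8}$$
Adding $\nabla V$ to $\hat\Phi(z)-\hat\Phi(\hat z)$ removes the term $T\tilde u$, which keeps the step size independent of $\bar\rho$:
$$h(z):=\hat\Phi(z)-\hat\Phi(\hat z)+\nabla V(z)=\big(\mathbb E_\mu[2\tilde v\,T\ell+\upsilon\tilde u\,\ell],\ \mathbb E_\mu[\tilde v\,\ell]\big).$$
By Cauchy–Schwarz, $\|h\|^2\le(4(1+\gamma)^2+\upsilon^2+1)D$. Therefore $2\bar\beta\|h\|^2\le\lambda D$.

Put $\chi=z_{k+1}-z_k$ and $\omega_k=g_k-\hat\Phi(z_k)$. The projection satisfies $\langle\chi+\beta_kg_k,\Delta_{k+1}\rangle\le0$, that is,
$$\|\Delta_{k+1}\|^2\le\|\Delta_k\|^2-\|\chi\|^2-2\beta_k\langle g_k,\Delta_{k+1}\rangle .$$
By (4) and (8),
$$\begin{aligned}\langle g_k,\Delta_{k+1}\rangle&=q_{k+1}+\langle\hat\Phi(z_k)-\hat\Phi(\hat z)+\omega_k,\Delta_k\rangle+\langle h_k+\omega_k-\nabla V(z_k),\chi\rangle\\&\ge q_{k+1}+\lambda D_k+\langle\omega_k,\Delta_k\rangle+\langle h_k+\omega_k,\chi\rangle-(V_{k+1}-V_k)-\|\chi\|^2 .\end{aligned}$$
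Young's inequality gives
$$-2\beta_k\langle h_k+\omega_k,\chi\rangle\le2\beta_k^2\|h_k\|^2+3\beta_k^2\|\omega_k\|^2+\tfrac56\|\chi\|^2 .$$
Since $\frac56+2\beta_k<1$, the terms in $\|\chi\|^2$ can be dropped. We obtain
$$\|\Delta_{k+1}\|^2+\beta_k(2q_{k+1}+\lambda D_k)\le\|\Delta_k\|^2+2\beta_k(V_{k+1}-V_k)-2\beta_k\langle\omega_k,\Delta_k\rangle+3\beta_k^2\|\omega_k\|^2. \tag{9}$$

Lemma 4.2 with $\zeta\sim\mathsf Q$ gives $\|\Phi-\hat\Phi\|\le CM\eta$ on $Z$. By H3 and $\eta\le1$, the last two terms of (9) have total expectation at most $C\beta_kM^2\eta+6\beta_k^2\sigma^2$. Set
$$\Gamma=\|\Delta_0\|^2+CM^2\eta\sum\beta_k+6\sigma^2\sum\beta_k^2,\qquad X=\max_{k\le n+1}\mathbb E_0\|\Delta_k\|^2 .$$
The steps are nonincreasing, so summation by parts and (8) give, for $N\le n$,
$$2\sum_{k\le N}\beta_k\,\mathbb E_0[V_{k+1}-V_k]\le4\beta_0X\le X/4 .$$
Summing (9) now yields
$$\mathbb E_0\|\Delta_{N+1}\|^2+\sum_{k\le N}\beta_k\,\mathbb E_0[2q_{k+1}+\lambda D_k]\le\Gamma+X/4 .$$

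All terms on the left are nonnegative. Thus $X\le\Gamma+X/4$, and the right side is at most $4\Gamma/3$. Taking $N=n$ and dividing by $\sum\beta_k$ proves the bound on $D$. The bound on $q$ follows from $\sum\beta_kq_k\le\beta_0q_0+\sum\beta_kq_{k+1}$ and $q_0\le CM\|\Delta_0\|$. ∎

*Proof of Theorem 3.2.* Let $\psi(z,\zeta)=\langle\hat\Phi(z)-\hat g(z,\zeta),z-\hat z\rangle$. Expand $\|\Delta_{k+1}\|^2\le\|\Delta_k-\beta_kg_k\|^2$. Then use (4), and use (7) with the point mass at $\zeta_k$. This gives
$$2\beta_k(q_k+\lambda D_k)\le\|\Delta_k\|^2-\|\Delta_{k+1}\|^2+CM^2\beta_k^2+CBM\beta_k\big(\eta(\delta_{s_k})+\eta(\delta_{s_k'})\big)+2\beta_k\psi(z_k,\zeta_k). \tag{10}$$
By (5), $\mathbb E_0[\eta(\delta_{s_k})+\eta(\delta_{s'_k})]\le2\bar\eta+C\varrho^k$. It remains to sum the last term.

The map $\hat g(\cdot,\zeta)$ is affine and $C$-Lipschitz. Hence $\psi$ is bounded by $CM^2$ and is $CM$-Lipschitz in $z\in Z$. It has mean zero under $\mathsf Q$ for each $z$. Define
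$$H(z,\zeta)=\sum_{j\ge0}\mathbb E_0[\psi(z,\zeta_j)\mid\zeta_0=\zeta].$$
Applying (5) to $\psi(z,\cdot)$ and to $\psi(z,\cdot)-\psi(z',\cdot)$ shows that $H$ is bounded by $CM^2/(1-\varrho)$ and is $CM/(1-\varrho)$-Lipschitz in $z$.

Put $\bar H_k=\mathbb E_0H(z_k,\zeta_k)$. The iterate $z_k$ depends only on $\zeta_0,\dots,\zeta_{k-1}$, and $\|z_{k+1}-z_k\|\le CM\beta_k$. The Markov property therefore gives
$$\mathbb E_0\psi(z_k,\zeta_k)=\mathbb E_0\big[H(z_k,\zeta_k)-H(z_k,\zeta_{k+1})\big]\le\bar H_k-\bar H_{k+1}+\frac{CM^2\beta_k}{1-\varrho}.$$
Summing by parts and using $|\beta_k-\beta_{k+1}|\le\xi\beta_k^2$, we get
$$\sum\beta_k\,\mathbb E_0\psi(z_k,\zeta_k)\le\frac{CM^2}{1-\varrho}\Big(1+\sum\beta_k^2\Big).$$
Now sum (10), take expectations and divide by $2\sum\beta_k$. ∎

**Bounding the MSBE.**

*Proof of Theorem 3.3.* We use $|a^2-b^2|\le(|a|+|b|)|a-b|$. By Lemma 4.2 and the boundedness of $T$ on $L^1(\mu)$, replacing $f$ by $\hat f$ changes each of
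$$\mathcal J(f_\theta)\qquad\text{and}\qquad\|Tf_\theta-\mathrm r-f_w\|_\mu^2 \tag{11}$$
by at most $CBM\eta$, uniformly on $Z$.

Since $\hat w$ maximizes $L(\hat u,\hat f_w)$, identity (1) shows that it minimizes $\|T\hat u-\mathrm r-\hat f_w\|_\mu$. Hence
$$\|T\hat u-\mathrm r-\hat v\|_\mu^2\le\alpha+CBM\eta .$$
Since $\hat\theta$ minimizes $L(\hat f_\theta,\hat v)$, identity (1) also gives
$$L(\hat u,\hat v)\le L(\hat f_{\theta^\star},\hat v)\le\mathcal J(\hat f_{\theta^\star}).$$
Expand the quadratic $L(\hat f_\theta,\hat v)$ about $\hat\theta$. Its linear term is the $\theta$-part of $q(z)$, which is at most $q(z)$. So (1) yields
$$\begin{aligned}\mathcal J(\hat f_\theta)&=L(\hat f_\theta,\hat v)+\tfrac12\|T\tilde u+(T\hat u-\mathrm r-\hat v)\|_\mu^2\\&\le L(\hat u,\hat v)+q(z)+\tfrac\upsilon2\|\tilde u\|_\mu^2+\|T\tilde u\|_\mu^2+\|T\hat u-\mathrm r-\hat v\|_\mu^2\\&\le\mathcal J(\hat f_{\theta^\star})+q(z)+CD(z)+\alpha+CBM\eta .\end{aligned}$$
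Use (11) at $\theta$ and at $\theta^\star$ to return from $\hat f$ to $f$. ∎

*Proof of Corollary 3.1.* Apply Theorem 3.3 at $z_{I_n}$, insert Theorem 3.1 or 3.2, and average over $\Xi_0$. By H4, Lemma 4.1 and Cauchy–Schwarz,
$$\mathbb E\alpha\le\mathsf c_{\sf nn},\qquad\mathbb E[M^2\eta]\le CB^2\varepsilon,\qquad\mathbb E\big[\|\Delta_0\|^2+M\|\Delta_0\|\big]\le CBR_0 .$$
The middle bound holds for either choice of $\varepsilon$. For the first choice it also holds with $\bar\eta$ in place of $\eta$, as (c) requires.

In (a), $\sum\beta_k\ge\beta n$, and the minimum over $k$ is at most the average. In (b) and (c), $\sum\beta_k\ge\beta\sqrt n$ and $\sum\beta_k^2\le3\beta^2\log(n+1)$. ∎

**Remark 1 (Intermediate bounds in expectation).** Under H2 and $d\ge2$, Lemma 4.1 gives $\mathbb E[M^2\eta]\le CB^{5/2}m^{-1/4}$. Theorem 3.1 then yields the distance bounds of [WYWH, Theorems 3.1 and 3.2]. Since (3) gives $q\le CM\sqrt D$, Theorem 3.3 yields their Theorem 3.4.

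Those statements do not list $d\ge2$, and the first two do not list $\rho\le\bar\rho$. We do not prove them without these conditions. Their original proofs also need conditions of this kind. The lemmas taken from Cai et al. [2019] assume $d>2$, and Appendices A.1 and A.2 of [WYWH] apply estimates for $\mu$ to the next-state law $\mu\mathrm P^\pi$.

For step sizes that are not monotone, replace $1+\gamma$ by $1+\gamma\sqrt{\bar\rho}$ in $\bar\beta$ and run the proof of Theorem 3.1 with $V=0$. The inequality $2\bar\beta\|h\|^2\le\lambda D$ still holds, and (9) telescopes directly to the same bound on $D$.

**Remark 2 (Intermediate bound with high probability).** By Lemma 4.1, with probability at least $1-\sqrt2e^{-(\log m)^2/16}-e^{-2m^{1/3}}$,
$$M\le B+\log m,\qquad\bar\eta\le\sqrt3\,(dB^2/m)^{1/6}.$$
For fixed $d$, Theorem 3.2 on this event gives [WYWH, Theorem 3.3], under the convention $B=\Omega(\log m)$ adopted after their equation (99). The width term no longer contains the factor $1/(1-\varrho)$.

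## 5 Conclusions

Global convergence of neural GTD follows from the linearization estimate (7), the descent inequality (9) and the identity (1). Conditioning on the initialization confines its analysis to a single lemma. Retaining the first-order term $q$ shortens the passage to the MSBE and improves the rates in both $n$ and $m$.

## References

Z. Allen-Zhu, Y. Li and Z. Song. A convergence theory for deep learning via over-parameterization. *ICML*, 2019.

A. Benveniste, M. Métivier and P. Priouret. *Adaptive Algorithms and Stochastic Approximations*. Springer, 1990.

Q. Cai, Z. Yang, J. D. Lee and Z. Wang. Neural temporal-difference and Q-learning provably converge to global optima. arXiv:1905.10027, 2019.

A. Chambolle and T. Pock. On the ergodic convergence rates of a first-order primal-dual algorithm. *Mathematical Programming*, 159, 2016.

R. Gao, T. Cai, H. Li, C.-J. Hsieh, L. Wang and J. D. Lee. Convergence of adversarial training in overparametrized neural networks. *NeurIPS*, 2019.

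N. Golowich, A. Rakhlin and O. Shamir. Size-independent sample complexity of neural networks. *COLT*, 2018. arXiv:1712.06541.

B. Karimi, B. Miasojedow, E. Moulines and H.-T. Wai. Non-asymptotic analysis of biased stochastic approximation scheme. *COLT*, 2019.

M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

L. Liao, Y.-L. Chen, Z. Yang, B. Dai, Z. Wang and M. Kolar. Provably efficient neural estimation of structural equation model: an adversarial approach. *NeurIPS*, 2020. arXiv:2007.01290.

B. Liu, J. Liu, M. Ghavamzadeh, S. Mahadevan and M. Petrik. Finite-sample analysis of proximal gradient TD algorithms. *UAI*, 2015. arXiv:2006.14364.

T. Nan, S. Das Gupta, G. Iyengar and C. Kroer. On the $O(1/T)$ convergence of alternating gradient descent-ascent in bilinear games. arXiv:2510.03855, 2025.

A. Nemirovski, A. Juditsky, G. Lan and A. Shapiro. Robust stochastic approximation approach to stochastic programming. *SIAM Journal on Optimization*, 19(4), 2009.

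R. S. Sutton, H. R. Maei, D. Precup, S. Bhatnagar, D. Silver, C. Szepesvári and E. Wiewiora. Fast gradient-descent methods for temporal-difference learning with linear function approximation. *ICML*, 2009.

[WYWH] H.-T. Wai, Z. Yang, Z. Wang and M. Hong. Provably efficient neural GTD algorithm for off-policy learning. *NeurIPS*, 2020.

Y. Wang, W. Chen, Y. Liu, Z.-M. Ma and T.-Y. Liu. Finite sample analysis of the GTD policy evaluation algorithms in Markov setting. *NeurIPS*, 2017. arXiv:1809.08926.
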